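\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dk}{\delta k}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Horizon-Free Identifiability of\\ Neural Spectral Marked Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marked point processes with non-stationary influence kernels are commonly fitted by maximum likelihood. The existing identifiability guarantee for general kernels requires an almost surely bounded intensity, and its constant decays exponentially with the observation horizon. In this paper, we prove that the expected log-likelihood falls off quadratically in the $L^2$ distance from the true kernel, globally, with an explicit constant that involves neither the horizon nor the mark space. The kernels may be signed and non-stationary, have infinite memory, and act through a nonlinear link. They only need to be bounded with bounded total influence, and the true intensity only needs to be bounded in mean. No contraction or mixing condition is used. The constant is exponential in the total influence, and we show that this is unavoidable. Under a growth condition, which every bounded link satisfies, the gap also holds for the empirical likelihood with exponentially high probability. As a consequence, maximum likelihood over low-rank neural kernels is minimax optimal up to logarithms, jointly in the number and the length of the sequences.
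\end{abstract}

\section{Introduction}

In records of earthquakes, crimes or infections, each event changes the chance of later ones. Models in the tradition of \citet{Hawkes1971} describe this effect by an influence kernel $k(x',x)$, the contribution of an event $x'$ to the rate of a later event $x$. When the effect depends on when and where the events occur, the kernel is a general function of two events. \citet{Zhu2022} proposed to represent it by a low-rank expansion with neural feature maps and to fit it by maximum likelihood estimation (MLE).

To interpret a fitted kernel, one must know that the likelihood distinguishes the true kernel $k^*$ from other kernels. The main theorem of \citet[Theorem 3.2]{Zhu2022} states that $k^*$ is a local optimum of the expected log-likelihood. It assumes that all intensities lie almost surely in an interval $[c_1,c_2]\subset(0,\infty)$, and it is deduced from their Lemma E.1:
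\begin{equation}\label{eq:old}
\E\big(\ell[k^*]-\ell[k]\big)\ \ge\ \frac{c_1^2}{2c_2^2}\,e^{-(c_2-c_1)|\calM|T}\,\|k-k^*\|_2^2 ,
\end{equation}
where $T$ is the horizon and $|\calM|$ is the volume of the mark space.

This guarantee leaves three gaps. First, an additive intensity with a nonzero kernel is not almost surely bounded, since arbitrarily many events can cluster (Remark~\ref{rem:old}). Second, the constant in \eqref{eq:old} is exponentially small in the length of a sequence, although long sequences should be the most informative. Third, a statement in expectation does not give an error bound for the estimator.

\paragraph{Contribution.} We close these gaps. The main idea is to regard the whole trajectory as a Gibbs point process, and to insert one event while holding all the others fixed, including the later ones. The cascade triggered by the new event then never has to be controlled. Our results are as follows.
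\begin{itemize}[nosep,leftmargin=*]
\item We replace the almost sure bounds by an upper bound on the \emph{mean} intensity, and we replace the volume $|\calM|T$ in \eqref{eq:old} by the \emph{total influence} $A$, the largest integral of $|k|$ in either argument (Theorem~\ref{thm:main}). The result covers the linear model, and also softplus and sigmoid links with kernels of any sign and strength.
\item Under a growth condition, we prove the same horizon-free bound for the R\'enyi divergence, and a complementary upper bound (Theorem~\ref{thm:sample}). The likelihood gap then holds with exponentially high probability, even for one sequence.
\item We show that the order $e^{-\Theta(A)}$ of the constant is optimal, and that the condition on the mean intensity cannot be dropped (Section~\ref{sec:examples}).
\item We derive an oracle inequality for the MLE. For rank-$R$ kernels with $s$-smooth features and $d$-dimensional marks, the minimax squared error per unit time from $M$ sequences is of order $(MT)^{-2s/(2s+d+1)}$, and neural features attain it up to logarithms (Theorems~\ref{thm:oracle} and~\ref{thm:rate}).
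\end{itemize}

\paragraph{Related work.} Deep non-stationary kernels were developed further by \citet{Dong2023}; \citet{Cheng2025} survey these models and their identifiability.

Most of the quantitative theory concerns stationary, stable processes with compactly supported kernels. In the linear case, \citet{RBS2010} compare the norm induced by the intensity with the $L^2$ norm through the Bartlett spectrum, and \citet{Hansen2015} bound the associated Gram matrices. \citet{Donnet2020} and \citet{Sulem2024} prove posterior contraction in $L^1$ for linear and nonlinear processes, respectively. In this line the closest result to ours is due to \citet{Duverger2026}. They show that the Fisher information norm is equivalent to the $L^2$ norm at a stationary subcritical linear process with bounded, compactly supported kernels, and they obtain $L^2$ contraction. Our lower bound is global and explicit, and needs neither linearity, stationarity, subcriticality nor finite memory.

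Beyond stationarity, \citet{Mammen2017} and \citet{Deschatre2025} study locally stationary processes, with compactly supported and parametric kernels, respectively. \citet{Miscouridou2026} obtain $L^1$ rates from repeated spatio-temporal sequences on a fixed window, for a linear model with a shift-invariant, subcritical, finite-range kernel. \citet{Gyotoku2025} and \citet{Yara2026} give risk bounds for neural estimators of covariate-driven intensities. We know of no earlier horizon-free bound for general non-stationary marked kernels.

Our proofs draw on several known ideas. Variance lower bounds for Gibbs processes go back to \citet{Ginibre1967}, and \citet{Dereudre2024} derive such bounds from the Papangelou intensity, which is the density ratio for inserting a point. Lemma~\ref{lem:key} is a weighted inequality of this type for the many-body interaction generated by a conditional intensity. Its second-moment identity is akin to the Bochner identity of \citet{Boudou2006}. The normalized geometric mean of two laws is a standard tool for R\'enyi divergences \citep{vanErven2014}, and the passage from these divergences to risk bounds follows \citet{Barron1991} and \citet{Zhang2006}.

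\section{Method}

\subsection{Background: Marked point processes and their densities}

Let $\calM\subseteq\R^d$ carry a finite Borel measure, for example Lebesgue measure, or counting measure on finitely many categories. An event is a point $x=(t,m)$ of $\calX=[0,T)\times\calM$, with time $t(x)$. We write $dx$ for the product measure and $|\calX|=|\calM|T$. A trajectory is a finite counting measure $\omega$ on $\calX$ with $|\omega|$ events. We put $\omega(f)=\sum_{z\in\omega}f(z)$, and $\omega\pm y$ is the trajectory with the event $y$ added or removed.

A conditional intensity $\lambda(x,\omega)$ is a measurable function that depends on $\omega$ only through the events before $t(x)$. Every intensity below satisfies $0<\lambda(x,\omega)\le C(1+|\omega|)$ for some $C$. The number of events is then dominated by a linear birth process, so it is finite and has all moments. With respect to the law $\Pi$ of the unit-rate Poisson process on $\calX$, the trajectory has the probability density \citep[Section 7.3]{Daley2003}
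\begin{equation}\label{eq:density}
p(\omega)=\exp\Big(\sum_{z\in\omega}\log\lambda(z,\omega)-\int_\calX\big(\lambda(z,\omega)-1\big)\,dz\Big).
\end{equation}

\subsection{Non-stationary influence kernels with a link}

A parameter $\theta=(\mu,k)$ consists of a measurable background $\mu:\calX\to\R$ and a measurable kernel $k:\calX\times\calX\to\R$, with the convention that $k(x',x)=0$ unless $t(x')<t(x)$. Given a link $\sigma:\R\to(0,\infty)$, the intensity is
\begin{equation}\label{eq:model}
\lambda_\theta(x,\omega)=\sigma\Big(\mu(x)+\sum_{x'\in\omega}k(x',x)\Big),
\end{equation}
and $p_\theta$ is the corresponding density. Three links are of particular interest.
\begin{itemize}[nosep,leftmargin=*]
\item \emph{Linear:} $\sigma(u)=u$ for $u\ge c$ and $\sigma(u)=ce^{u/c-1}$ for $u<c$, where $c>0$. When $\mu\ge c$ and $k\ge0$, the second branch is never used and \eqref{eq:model} is the additive model of \citet{Zhu2022}.
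\item \emph{Softplus:} $\sigma(u)=\log(1+e^u)$.
\item \emph{Sigmoid:} $\sigma(u)=c_1+(c_2-c_1)/(1+e^{-u})$, where $0\le c_1<c_2$.
\end{itemize}
For $A,B\ge1$, let $\Theta(A,B)$ be the set of parameters with
\begin{equation}\label{eq:class}
|\mu|\le B,\qquad |k|\le B,\qquad \sup_x\int|k(x',x)|\,dx'\le A,\qquad \sup_{x'}\int|k(x',x)|\,dx\le A .
\end{equation}
We call the two integrals the incoming and the outgoing influence. For example, if $|k(x',x)|\le h(t-t')$ with $h$ integrable, they are at most $|\calM|\,\|h\|_1$ for every $T$.

\subsection{Maximum likelihood and its divergences}

We observe $M\ge1$ independent trajectories $\N_1,\dots,\N_M$ with parameter $\theta^*=(\mu^*,k^*)$. Unless a subscript says otherwise, $\mathbb P$ and $\E$ refer to this law. Up to a constant, the log-likelihood is
\[
\ell[\theta]=\frac1M\sum_{j=1}^M\log p_\theta(\N_j).
\]
When $\theta$ is fixed, we write $\lambda,p$ for $\lambda_\theta,p_\theta$ and $\lambda^*,p^*$ for $\lambda_{\theta^*},p_{\theta^*}$, and we put $\dk=k-k^*$ and $\delta\mu=\mu-\mu^*$. The Kullback--Leibler divergence and the R\'enyi divergence of order $1/2$ are
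\[
D_1(\theta)=\E\big(\ell[\theta^*]-\ell[\theta]\big),\qquad D_{1/2}(\theta)=-2\log\int\sqrt{pp^*}\,d\Pi .
\]
Jensen's inequality gives $D_{1/2}\le D_1$. The compensation formula and independence give
\begin{gather}
D_1(\theta)=\E\int_\calX\Big(\lambda^*\log\frac{\lambda^*}{\lambda}-\lambda^*+\lambda\Big)dx,\label{eq:KL}\\
\E\exp\Big(\frac M2\big(\ell[\theta]-\ell[\theta^*]+D_{1/2}(\theta)\big)\Big)=1.\label{eq:mgf}
\end{gather}
Thus $D_1$ is the expected likelihood gap, while $D_{1/2}$ controls the observed gap.

\section{Theoretical guarantees of MLE}\label{sec:theory}

We treat the MLE as an optimization over functions, so the results of this section apply to any parametrization of the kernel.

\begin{assumption}\label{ass:main}
(B1) The link is $C^1$, and for some $L\ge1$ the functions $\sigma$, $\sigma'$, $\log\sigma$ and $(\log\sigma)'$ are $L$-Lipschitz, $|\log\sigma(0)|\le L$, and $(\sqrt\sigma)'(u)\ge e^{-L(1+|u|)}$ for all $u$.
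(B2) $\theta^*\in\Theta(A,B)$.
(B3) For some $\bar\lambda<\infty$, $\E\lambda^*(x)\le\bar\lambda$ for almost every $x$.
\end{assumption}

All three links satisfy (B1). For softplus and sigmoid this follows because $\sigma'$ is bounded, $|\sigma''|\le\sigma'\le\sigma$, and $e^{|u|}\sigma'(u)$ is bounded away from zero. For the linear link it follows from $\sigma'(u)=\min(1,e^{u/c-1})$ and $(\log\sigma)'(u)=1/\max(u,c)$. The intensity need not be bounded away from zero, and (B3) concerns the true process only.

For a pair $\theta,\theta^*$, define
\begin{gather*}
\kappa(x,y)=\max\big\{|k(x,y)|,\,|k(y,x)|,\,|k^*(x,y)|,\,|k^*(y,x)|\big\},\\
S_x(\omega)=\sum_{z\in\omega}\kappa(x,z),\qquad H(\omega)=\int_\calX\big(\sqrt{\lambda(x,\omega)}-\sqrt{\lambda^*(x,\omega)}\big)^2dx .
\end{gather*}
The quantity $S_x$ is a weighted count of the events that interact directly with $x$. We call the law with density $e^{D_{1/2}(\theta)/2}\sqrt{pp^*}$ the \emph{midpoint law}. The following lemma transfers a perturbation of the kernel to a perturbation of the intensity.

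\begin{lemma}[Kernel perturbations are visible in the intensity]\label{lem:key}
Assume (B1), let $\theta,\theta^*\in\Theta(A,B)$, and let $G$ be either the true law or the midpoint law. Then
\begin{equation}\label{eq:key}
\Big(\iint\dk(y,x)^2\ \E_G\,e^{-2LB(S_x+S_y)}\,dy\,dx\Big)^2\ \le\ e^{13LAB}\,\|\dk\|_2^2\ \E_GH .
\end{equation}
\end{lemma}

The lemma explains why the horizon disappears. The proof of \eqref{eq:old} compares the density of the entire trajectory with a Poisson density, at a cost exponential in $|\calX|$. In \eqref{eq:key} we pay only for the events that interact with the two arguments of the kernel. Under (B3) their weighted count has mean at most $8A\bar\lambda$, whatever the size of $\calX$. This leads to the main result.

\begin{theorem}[Horizon-free kernel identifiability]\label{thm:main}
Under Assumption~\ref{ass:main}, for every horizon, every mark space and every $\theta=(\mu,k)\in\Theta(A,B)$,
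\begin{equation}\label{eq:main}
\E\big(\ell[\theta^*]-\ell[\theta]\big)\ \ge\ e^{-LAB(13+32\bar\lambda)}\,\|k-k^*\|_2^2 .
\end{equation}
In particular, every maximizer of the expected log-likelihood over $\Theta(A,B)$ has $k=k^*$ almost everywhere. Moreover,
\begin{equation}\label{eq:hell}
D_{1/2}(\theta)\ \ge\ \min\Big\{1,\ \tfrac14e^{-LAB(13+384\bar\lambda)}\,\|k-k^*\|_2^2\Big\}.
\end{equation}
\end{theorem}

By \eqref{eq:mgf}, the bound \eqref{eq:hell} is useful when there are many sequences. To learn from a few long sequences we must remove the truncation at $1$. For this we strengthen (B3). Write $u_+=\max(u,0)$.

\begin{assumption}\label{ass:growth}
(B4) There are $a>0$, $b\ge0$, $\Gamma\ge1$ and $\rho\in(0,1)$ such that $\sigma(u)\le a+bu_+$ for all $u$, and the operator
\[
(\calB v)(x')=b\int k^*(x',x)_+\,v(x)\,dx
\]
satisfies $\|\calB^n\|\le\Gamma\rho^n$ for all $n\ge0$, both in the $L^1$ norm and in the supremum norm.
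\end{assumption}

We also use the norm
\[
\|\theta-\theta^*\|_\diamond^2=\|\delta\mu\|_2^2+\|\dk\|_2^2+\int\Big(\int|\dk(x',x)|\,dx'\Big)^2dx .
\]

\begin{theorem}[Identifiability from a finite sample]\label{thm:sample}
Assume (B1), (B2) and (B4), and put
\begin{equation}\label{eq:consts}
\bar\lambda=\frac{(a+bB)\Gamma}{\sqrt\rho\,(1-\sqrt\rho)},\qquad \vartheta=\frac{(1-\sqrt\rho)\log(1/\rho)}{2\Gamma},\qquad K=e^{LAB(13+32\bar\lambda)}+\frac{128LA^2B^2}{\vartheta}.
\end{equation}
Then (B3) holds with this $\bar\lambda$, and for every $\theta\in\Theta(A,B)$,
\begin{equation}\label{eq:two}
K^{-1}\|k-k^*\|_2^2\ \le\ D_{1/2}(\theta)\ \le\ D_1(\theta)\ \le\ C\,\|\theta-\theta^*\|_\diamond^2 ,
\end{equation}
where $C$ depends only on $L,A,B,a,b,\Gamma,\rho$. Consequently, for every $M\ge1$,
\begin{equation}\label{eq:tail}
\mathbb P\Big(\ell[\theta^*]-\ell[\theta]\le\frac{\|k-k^*\|_2^2}{2K}\Big)\le\exp\Big(-\frac{M\|k-k^*\|_2^2}{4K}\Big).
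\end{equation}
\end{theorem}

\begin{remark}[Scope of the growth condition]\label{rem:scope}
Condition (B4) holds in each of the following cases.
\begin{enumerate}[nosep,label=(\roman*)]
\item The link is bounded or sublinear, and $\theta^*\in\Theta(A,B)$ is arbitrary. Take $b=0$ or $b=1/(2A)$, with $\Gamma=1$ and $\rho=1/2$. The interaction may be far stronger than the contraction condition of \citet{Bremaud1996} permits.
\item The link is linear or softplus, and the incoming and outgoing influences of $k^*_+$ are at most $\rho<1$. Take $b=\Gamma=1$. Inhibition is limited only by \eqref{eq:class}.
\item The link satisfies (B1), the parameter is bounded, and $\calX$ is fixed. Take $a=e^L$ and $b=L$. Time ordering gives $\|\calB^n\|\le(LB|\calX|)^n/n!$, so $\rho=1/2$ and $\Gamma=e^{2LB|\calX|}$ work.
\end{enumerate}
The constants are horizon-free in (i) and (ii). The competitor $\theta$ never has to satisfy (B3) or (B4).
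\end{remark}

\begin{remark}[The bounded-intensity assumption]\label{rem:old}
\citet{Zhu2022} assume continuous bounded kernels, and that $c_1\le\mu+\sum_{x'\in\omega}k(x',x)\le c_2$ almost surely for all $x$. The true law is then equivalent to $\Pi$. Suppose $k(x',x)\ne0$ for some $x'$ in the support of the reference measure with $t(x')<t(x)$. On a neighborhood of $x'$, the function $k(\cdot,x)$ has one sign and modulus at least some $\epsilon>0$. For every $n$, with positive probability the trajectory consists of $n$ events in this neighborhood. The sum then has modulus at least $n\epsilon$, a contradiction. Read literally, the assumption therefore admits only the zero kernel. By Remark~\ref{rem:scope}(iii), with $A=\max(1,B|\calX|)$, it can be deleted for nonnegative bounded kernels.
\end{remark}

\begin{remark}[Exact order of the gap]\label{rem:order}
Suppose that $\mu=\mu^*$ and that each $\dk(\cdot,x)$ is supported on a set of measure at most $C_0$. By Cauchy--Schwarz, $\|\theta-\theta^*\|_\diamond^2\le(1+C_0)\|\dk\|_2^2$. Both divergences in \eqref{eq:two} are then equivalent to $\|k-k^*\|_2^2$, uniformly in the horizon.
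\end{remark}

In Appendix~\ref{app:nn} we apply Theorem~\ref{thm:sample} to the estimator itself. We obtain an oracle inequality that allows misspecification, and matching upper and lower rates for low-rank kernels. Proofs are in Appendix~\ref{app:proofs}.

\section{Examples}\label{sec:examples}

The following examples show the limits of any further improvement. In all of them $|\calM|=1$, the kernels do not depend on the marks, and $\mu=\mu^*$. We use the bound $D_1\le\E\int(\lambda-\lambda^*)^2/\lambda\,dx$, which follows from \eqref{eq:KL} and $\log u\le u-1$.

\paragraph{The exponential dependence on $A$ is necessary.}
Let $\sigma(u)=1+1/(1+e^{-u})$, $\mu=0$, $T=A+1$, $k^*=\mathbf 1\{t'<A\le t\}$ and $k=k^*/2$. Conditions (B1)--(B4) hold, and every constant in them other than $A$ is absolute. The number $Y$ of events before time $A$ is Poisson with mean $3A/2$. The two intensities agree before time $A$ and differ by at most $e^{-Y/2}$ afterwards. Since $\|\dk\|_2^2=A/4$,
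\[
D_1\le\E e^{-Y}=e^{-\frac32(1-1/e)A}\le4e^{-0.9A}\,\|\dk\|_2^2 .
\]
For this link, the best constant in the lower bounds \eqref{eq:main} and \eqref{eq:two} is therefore $e^{-\Theta(A)}$. The outgoing influence here is at most $1$, so the bound on the incoming influence cannot be dropped.

\paragraph{The bound on the mean intensity cannot be dropped.}
Take the linear link with $c=\mu=1$. Let $I_j=[j,j+1)$ and $T=n+1$ with $n\ge2$. Let $k^*=2$ when $t'\in I_j$ and $t\in I_{j+1}$ for some $j$, and $k^*=0$ otherwise. Put $k=k^*+\mathbf 1\{t'\in I_0,\,t\in I_n\}$. Both parameters lie in $\Theta(3,2)$, and $\|\dk\|_2=1$. Let $Y_j$ count the events in $I_j$. Given the past, $Y_{j+1}$ is Poisson with mean $1+2Y_j$, so
\[
\E\big(e^{-Y_{j+1}}\mid Y_j\big)=e^{-(1-1/e)(1+2Y_j)}\le e^{-1/2}e^{-Y_j}.
\]
Hence $Y_n\to\infty$ in probability. By dominated convergence, $D_1\le\E\big(Y_0^2/(1+2Y_{n-1})\big)\to0$.

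\paragraph{Theorem~\ref{thm:sample} needs the bound on the outgoing influence.}
Take the linear link with $c=\mu=1$, $k^*=0$ and $k=\mathbf 1\{t'<1\le t\}$. The incoming influence is at most $1$. With probability $1/e$ there is no event before time $1$, and then $p=p^*$. Thus $D_{1/2}\le2$, whereas $\|\dk\|_2^2=T-1$.

\section{Discussions}

We have shown that the ability of the likelihood to identify a non-stationary kernel is controlled by local quantities, namely the size and total influence of the kernel and the mean rate of events. The horizon and the mark space affect the estimation error only through the approximation error and the complexity of the model class.

Several questions remain. The numerical constants are not optimized, and for particular links the dependence on $A$ may be milder than exponential. The rectifier $\sigma(u)=u_+$ does not satisfy (B1); it needs further hypotheses, since strong inhibition can hide the value of the kernel. Finally, the rates concern approximate global maximizers over ReLU networks, and we do not show that stochastic gradient methods find them.

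\appendix

\section{MLE guarantee under neural feature representation}\label{app:nn}

In practice the likelihood is maximized over a model class $\Theta_0\subseteq\Theta(A,B)$ that need not contain $\theta^*$. We call a measurable $\hat\theta=(\hat\mu,\hat k)\in\Theta_0$ an \emph{$\varepsilon$-MLE} if $\ell[\hat\theta]\ge\sup_{\theta\in\Theta_0}\ell[\theta]-\varepsilon$. Let $\calN$ be the least number of balls of radius
\[
\eta=\frac1{M(1+|\calX|)^2}
\]
with centers in $\Theta(A,B)$ that cover $\Theta_0$, in the norm $\max(\sup|\mu|,\sup|k|)$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under (B1), (B2) and (B4), every $\varepsilon$-MLE satisfies
\[
\E\|\hat k-k^*\|_2^2\le C\Big(\inf_{\theta\in\Theta_0}\|\theta-\theta^*\|_\diamond^2+\frac{1+\log\calN}{M}+\varepsilon\Big),
\]
where $C$ depends only on $L,A,B,a,b,\Gamma,\rho$.
\end{theorem}

\begin{remark}
Theorem D.1 of \citet{Zhu2022} treats the population maximizer and multiplies the approximation error by $e^{2(c_2-c_1)|\calM|T}$. Theorem~\ref{thm:oracle} treats the estimator. In the setting of Remark~\ref{rem:order}, it multiplies the same $L^2$ approximation error by a horizon-free constant.
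\end{remark}

We now specialize to low-rank kernels. Let $\calM=[0,1]^d$ with Lebesgue measure, $T\ge1$, $\bar d=d+1$, and $\bar x=(t/T,m)\in[0,1]^{\bar d}$. Fix a rank $R$, a number $\mu_0$, and a bounded integrable window $h:(0,\infty)\to[0,\infty)$ with $h_0:=\int_0^{1/2}h^2>0$. For a set $\calF$ of measurable functions $[0,1]^{\bar d}\to[-1,1]$, let $\Theta[\calF]$ consist of the parameters
\begin{equation}\label{eq:lowrank}
\mu(x)=\mu_0+\phi_0(\bar x),\qquad k(x',x)=h(t-t')\sum_{r=1}^R\psi_r(\bar x')\,\phi_r(\bar x)\quad(t'<t),
\end{equation}
with all $2R+1$ features in $\calF$. For a fixed horizon, the window $h=\mathbf 1_{(0,T)}$ gives the spectral representation of \citet{Zhu2022}, with the spectrum absorbed into the features. The window $h(u)=e^{-u}$ gives kernels of the same rank-$R$ form on every horizon. Whatever $T$ is, $\Theta[\calF]\subseteq\Theta(A,B)$ with $A=\max(1,R\|h\|_1)$ and $B=\max(1+|\mu_0|,R\sup h)$.

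Let $\mathcal C^s$ be the unit H\"older ball of smoothness $s>0$ on $[0,1]^{\bar d}$. We use the following consequence of Theorem 5 and Lemma 5 of \citet{SH2020}. There are $N_0\ge2$ and $C$, depending only on $s$ and $\bar d$, with this property. For each integer $N\ge N_0$ there is a class $\calF_N$ of ReLU networks of depth $O(\log N)$ and width $O(N)$, with $O(N\log N)$ nonzero parameters in $[-1,1]$, such that
\begin{equation}\label{eq:SH}
\sup_{f\in\mathcal C^s}\,\inf_{g\in\calF_N}\|f-g\|_\infty\le CN^{-s/\bar d},\qquad
\log\calN_\infty(\delta,\calF_N)\le CN\log N\Big(\log^2N+\log\frac1\delta\Big)
\end{equation}
for $0<\delta<1$. Here $\calN_\infty$ is the covering number in the supremum norm. We clip the network outputs to $[-1,1]$, which preserves both bounds.

\begin{theorem}[Minimax optimality of the neural spectral MLE]\label{thm:rate}
Fix a link satisfying (B1), constants $a>0$ and $b\ge0$ with $\sigma(u)\le a+bu_+$, and constants $\Gamma\ge1$ and $\rho\in(0,1)$. Let $\Theta_s$ be the set of parameters in $\Theta[\mathcal C^s]$ that satisfy (B4) with these constants. There are $c,C>0$, independent of $M\ge1$ and $T\ge1$, such that for $n=MT\ge2$,
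\[
c\,n^{-\frac{2s}{2s+\bar d}}\ \le\ \inf_{\tilde k}\sup_{\theta^*\in\Theta_s}\frac1T\,\E\|\tilde k-k^*\|_2^2\ \le\ C\,n^{-\frac{2s}{2s+\bar d}},
\]
where the infimum is over all estimators. For $N=N_0\lceil(n/\log^3n)^{\bar d/(2s+\bar d)}\rceil$, every $(1/M)$-MLE over $\Theta[\calF_N]$ satisfies
\[
\sup_{\theta^*\in\Theta_s}\frac1T\,\E\|\hat k-k^*\|_2^2\le C\Big(\frac{\log^3n}{n}\Big)^{\frac{2s}{2s+\bar d}} .
\]
\end{theorem}

\begin{remark}[Effective sample size]
The rate depends only on the total observation time $MT$, so one long sequence suffices for consistency. The exponent involves the dimension $d+1$ of one event, although the kernel has $2(d+1)$ arguments. No stability constraint is imposed on the fitted networks.
\end{remark}

\section{Proofs}\label{app:proofs}

Throughout, $\Lambda=LAB\ge1$ and $\gamma=2LB$. The function $\kappa$ is symmetric, and
\begin{equation}\label{eq:kappa}
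0\le\kappa\le B,\qquad \int\kappa(x,y)\,dy\le4A .
\end{equation}
For both $\theta$ and $\theta^*$, the argument of $\sigma$ in \eqref{eq:model} has modulus at most $B+S_x(\omega)$. For a function $\Phi$ of the trajectory, put $\nabla_y\Phi(\omega)=\Phi(\omega+y)-\Phi(\omega)$.

\subsection{Proof of Lemma~\ref{lem:key}}

We first bound the effect on the density of inserting one or two events. Define
\[
J(y,y')=\kappa(y,y')+\sum_{z\in\omega}\kappa(y,z)\kappa(y',z)+\int\kappa(y,z)\kappa(y',z)\,dz .
\]
By \eqref{eq:kappa}, $J\le B+BS_{y'}+4AB$ and $\int J\,dy'\le4A+4AS_y+16A^2$. Hence
\begin{equation}\label{eq:J}
LJ(y,y')\le5\Lambda+\gamma S_{y'},\qquad \int LJ(y,y')\,dy'\le20\Lambda^2(1+S_y).
\end{equation}

\begin{lemma}\label{lem:diff}
Under the hypotheses of Lemma~\ref{lem:key}, for all $y,y',\omega$,
\[
|\nabla_y\log p|\le L(1+B+A)+2LS_y,\qquad |\nabla_y\nabla_{y'}\log p|\le LJ(y,y').
\]
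The same bounds hold for $p^*$.
\end{lemma}

\begin{proof}
Since $k(y,y)=0$, we have $\lambda(y,\omega+y)=\lambda(y,\omega)$. Therefore \eqref{eq:density} gives
\[
\nabla_y\log p=\log\lambda(y,\omega)+\sum_{z\in\omega}\nabla_y\log\lambda(z,\omega)-\int\nabla_y\lambda(z,\omega)\,dz .
\]
By (B1), the three terms have modulus at most $L(1+B+S_y)$, $LS_y$ and $LA$. Taking a second difference,
\begin{align*}
\nabla_y\nabla_{y'}\log p={}&\nabla_{y'}\log\lambda(y,\omega)+\nabla_y\log\lambda(y',\omega)\\
&+\sum_{z\in\omega}\nabla_y\nabla_{y'}\log\lambda(z,\omega)-\int\nabla_y\nabla_{y'}\lambda(z,\omega)\,dz .
\end{align*}
By time ordering, at most one of the first two terms is nonzero, and its modulus is at most $L\kappa(y,y')$. If $\Psi'$ is $L$-Lipschitz, then
\[
|\Psi(u+v+v')-\Psi(u+v)-\Psi(u+v')+\Psi(u)|\le L|v||v'| .
\]
Applying this to $\Psi=\log\sigma$ and $\Psi=\sigma$, with $v=k(y,z)$ and $v'=k(y',z)$, bounds the last two terms.
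\end{proof}

We also use the Mecke formulas \citep[Theorems 4.1 and 4.4]{Last2017}. For nonnegative or absolutely integrable $\Psi$,
\begin{align*}
\int\sum_{y\in\omega}\Psi(y,\omega)\,d\Pi&=\iint\Psi(y,\omega+y)\,dy\,d\Pi,\\
\int\sum_{y\ne y'\in\omega}\Psi(y,y',\omega)\,d\Pi&=\iiint\Psi(y,y',\omega+y+y')\,dy\,dy'\,d\Pi ,
\end{align*}
where the second sum runs over ordered pairs.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $x\in\calX$. Put $f=\dk(\cdot,x)$ and $F(\omega)=\delta\mu(x)+\omega(f)$. Then $F$ is the difference between the two arguments of $\sigma$ at $x$, and $\nabla_yF=f(y)$.

\emph{Step 1: a weighted law.} Let $q$ be the density of $G$. Define $g=q\,e^{-2LS_x}$ and $\langle\Phi\rangle=\int\Phi g\,d\Pi$, so that $\langle1\rangle\le1$. By (B1) and the mean value theorem, $|\sqrt{\lambda(x)}-\sqrt{\lambda^*(x)}|\ge e^{-L(1+B+S_x)}|F|$. Thus
\begin{equation}\label{eq:F}
\langle F^2\rangle\le e^{4\Lambda}\,\E_G\big(\sqrt{\lambda(x)}-\sqrt{\lambda^*(x)}\big)^2 .
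\end{equation}
Up to a constant, $\log q$ is a convex combination of $\log p$ and $\log p^*$, so it satisfies the bounds of Lemma~\ref{lem:diff}. Moreover, $\nabla_yS_x=\kappa(x,y)\le B$ and $\nabla_y\nabla_{y'}S_x=0$. Since $L(1+3B+A)\le5\Lambda$,
\begin{equation}\label{eq:g}
-\nabla_y\log g\le5\Lambda+\gamma S_y,\qquad|\nabla_y\nabla_{y'}\log g|\le LJ(y,y').
\end{equation}

\emph{Step 2: a test variable.} Let $W_y(\omega)=e^{-\gamma S_y(\omega)}$ and $Z=Z_1-Z_2$, where
\[
Z_1(\omega)=\sum_{y\in\omega}f(y)\,W_y(\omega-y)\,\frac{g(\omega-y)}{g(\omega)},\qquad Z_2(\omega)=\int f(y)\,W_y(\omega)\,dy .
\]
By \eqref{eq:g}, each summand of $Z_1$ has modulus at most $2Be^{5\Lambda}$. Also, $Z_2$ is bounded, $|F|\le2B(1+|\omega|)$, and $g$ is at most a constant multiple of $p+p^*$. All the integrals below therefore converge absolutely. For $\Phi=F$ or $\Phi=Z_2$, the first Mecke formula gives
\begin{equation}\label{eq:ibp}
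\langle\Phi Z_1\rangle=\Big\langle\int f(y)\,W_y(\omega)\,\Phi(\omega+y)\,dy\Big\rangle .
\end{equation}
Taking $\Phi=F$ and using $2L\le\gamma$,
\begin{equation}\label{eq:FZ}
\langle FZ\rangle=\Big\langle\int f(y)^2\,W_y\,dy\Big\rangle\ge\int f(y)^2\,\E_Ge^{-\gamma(S_x+S_y)}\,dy .
\end{equation}

\emph{Step 3: the second moment of $Z$.} Let $\zeta=\zeta(y,y')=e^{-\gamma\kappa(y,y')}$, so that $W_y(\omega+y')=\zeta W_y(\omega)$. We apply the two Mecke formulas to the diagonal and off-diagonal parts of $Z_1^2$, and we use \eqref{eq:ibp} with $\Phi=Z_2$. This gives
\begin{align*}
\langle Z_1^2\rangle&=\Big\langle\int f(y)^2W_y^2\,e^{-\nabla_y\log g}\,dy\Big\rangle+\Big\langle\iint f(y)f(y')W_yW_{y'}\,\zeta^2e^{-\nabla_y\nabla_{y'}\log g}\,dy\,dy'\Big\rangle,\\
\langle Z_1Z_2\rangle&=\Big\langle\iint f(y)f(y')W_yW_{y'}\,\zeta\,dy\,dy'\Big\rangle,\\
\langle Z_2^2\rangle&=\Big\langle\iint f(y)f(y')W_yW_{y'}\,dy\,dy'\Big\rangle .
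\end{align*}
By \eqref{eq:g}, the diagonal term is at most $e^{5\Lambda}\|f\|_2^2$. Hence
\[
\langle Z^2\rangle\le e^{5\Lambda}\|f\|_2^2+\Big\langle\iint|f(y)f(y')|\,\Xi(y,y')\,dy\,dy'\Big\rangle,
\]
where
\[
\Xi(y,y')=W_yW_{y'}\,\Big|(1-\zeta)^2+\zeta^2\big(e^{-\nabla_y\nabla_{y'}\log g}-1\big)\Big| .
\]
We have $(1-\zeta)^2\le1-\zeta\le\gamma\kappa$ and $|e^u-1|\le|u|e^{|u|}$. Together with \eqref{eq:g} and the first bound in \eqref{eq:J}, this gives
\[
\Xi\le\gamma\kappa+W_yW_{y'}\,LJ\,e^{LJ}\le\gamma\kappa+e^{5\Lambda}\,W_y\,LJ .
\]
Since $(1+S_y)W_y\le1$, the second bound in \eqref{eq:J} yields, for every $y$ and every trajectory,
\[
\int\Xi(y,y')\,dy'\le8\Lambda+20\Lambda^2e^{5\Lambda}.
\]
The function $\Xi$ is symmetric and $2|f(y)f(y')|\le f(y)^2+f(y')^2$. Therefore
\begin{equation}\label{eq:Z}
\langle Z^2\rangle\le\big(e^{5\Lambda}+8\Lambda+20\Lambda^2e^{5\Lambda}\big)\|f\|_2^2\le22\Lambda^2e^{5\Lambda}\|f\|_2^2\le e^{9\Lambda}\|f\|_2^2 .
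\end{equation}

\emph{Step 4: conclusion.} Insert \eqref{eq:F}, \eqref{eq:FZ} and \eqref{eq:Z} into $\langle FZ\rangle^2\le\langle F^2\rangle\langle Z^2\rangle$. For every $x$ we obtain
\[
\int\dk(y,x)^2\,\E_Ge^{-\gamma(S_x+S_y)}\,dy\le e^{13\Lambda/2}\,\|\dk(\cdot,x)\|_2\,\Big(\E_G\big(\sqrt{\lambda(x)}-\sqrt{\lambda^*(x)}\big)^2\Big)^{1/2}.
\]
Integrating over $x$ and applying Cauchy--Schwarz proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:div}
Under the hypotheses of Lemma~\ref{lem:key}, $D_1\ge\E H$. If $G$ is the midpoint law, then $D_{1/2}\ge\E_GH$, and for every measurable $\Phi\ge0$,
\begin{equation}\label{eq:transfer}
(\E_G\Phi)^2\le e^{D_{1/2}}\,\E\,\Phi^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $u,v>0$ we have $u\log(u/v)\ge2u(1-\sqrt{v/u})$, so $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. With \eqref{eq:KL}, this proves the first claim.

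Let $\bar p$ be the probability density of the process with intensity $\sqrt{\lambda\lambda^*}$. By \eqref{eq:density}, $\sqrt{pp^*}=\bar p\,e^{-H/2}$. Hence $\E_Ge^{H/2}=e^{D_{1/2}/2}$, and Jensen's inequality proves the second claim. Finally, \eqref{eq:transfer} is the Cauchy--Schwarz inequality for $\int(\Phi\sqrt{p^*})\sqrt p\,d\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\|\dk\|_2>0$. By (B3) and \eqref{eq:kappa},
\[
\E(S_x+S_y)=\int\big(\kappa(x,z)+\kappa(y,z)\big)\,\E\lambda^*(z)\,dz\le8A\bar\lambda .
\]
Jensen's inequality gives $\E e^{-\gamma(S_x+S_y)}\ge e^{-16\Lambda\bar\lambda}$. By Lemma~\ref{lem:key} for the true law and Lemma~\ref{lem:div},
\[
D_1\ge\E H\ge e^{-13\Lambda-32\Lambda\bar\lambda}\,\|\dk\|_2^2,
\]
which is \eqref{eq:main}.

For \eqref{eq:hell}, suppose $D_{1/2}\le1$ and let $G$ be the midpoint law. By Markov's inequality, the event $\{S_x+S_y>96A\bar\lambda\}$ has true probability at most $1/12$. By \eqref{eq:transfer}, its probability under $G$ is at most $\sqrt{e/12}<1/2$. Thus $\E_Ge^{-\gamma(S_x+S_y)}\ge\frac12e^{-192\Lambda\bar\lambda}$. Lemmas~\ref{lem:key} and~\ref{lem:div} now give \eqref{eq:hell}.
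\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

Put $\tau=\rho^{-1/2}$ and $\Gamma_1=\Gamma/(1-\sqrt\rho)$. Then \eqref{eq:consts} reads $\bar\lambda=\tau(a+bB)\Gamma_1$ and $\vartheta=(\log\tau)/\Gamma_1$.

\begin{lemma}\label{lem:mom}
Assume (B1), (B2) and (B4). Then (B3) holds with this $\bar\lambda$. For measurable $v$ with $0\le v\le\vartheta$ and bounded measurable $f\ge0$,
\begin{align}
\E\,e^{\omega(v)}&\le e^{\bar\lambda\|v\|_1},\label{eq:exp}\\
\E\big(e^{\omega(v)}\,\omega(f)^2\big)&\le2e^{\bar\lambda\|v\|_1}\big(\bar\lambda\Gamma_1^2\|f\|_2^2+\bar\lambda^2\|f\|_1^2\big).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
The positive operator $\calU=\sum_{n\ge0}(\tau\calB)^n$ has norm at most $\Gamma_1$ in the $L^1$ and supremum norms. The same holds in $L^2$, because $(\calU f)^2\le\calU1\cdot\calU(f^2)$. By (B4),
\[
\lambda^*(x,\omega)\le a+bB+b\sum_{z\in\omega}k^*(z,x)_+ .
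\]
Multiply by $\tau\,\calU f(x)$, integrate over $x$, and use $\tau\calB\,\calU f=\calU f-f$. For every trajectory and every bounded $f\ge0$ this gives
\begin{equation}\label{eq:path}
\omega(f)\le\omega(\calU f)-\tau\int\calU f\,\lambda^*\,dx+\bar\lambda\|f\|_1 .
\end{equation}

Let $V=\calU v$. Then $0\le V\le\log\tau$, so $e^V-1\le\tau V$. Let $\tilde p$ and $\tilde\E$ be the density and expectation of the process with intensity $\tilde\lambda=e^V\lambda^*\le\tau\lambda^*$. By \eqref{eq:path} applied to $v$, and by \eqref{eq:density},
\begin{equation}\label{eq:tilt}
e^{\omega(v)}\le e^{\bar\lambda\|v\|_1}\exp\Big(\omega(V)-\int(e^V-1)\lambda^*\,dx\Big)=e^{\bar\lambda\|v\|_1}\,\frac{\tilde p}{p^*}.
\end{equation}
Taking expectations proves \eqref{eq:exp}.

Next, \eqref{eq:path} implies $0\le\omega(f)\le X_f+\bar\lambda\|f\|_1$, where $X_f=\omega(\calU f)-\int\calU f\,\tilde\lambda\,dx$. Under $\tilde p$, the variable $X_f$ is a compensated integral and has mean zero. Hence $\tilde\E\,\omega(f)\le\bar\lambda\|f\|_1$ for every bounded $f\ge0$. The case $v=0$ is (B3). By the martingale isometry and the bound just proved,
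\[
\tilde\E X_f^2=\tilde\E\,\omega\big((\calU f)^2\big)\le\bar\lambda\Gamma_1^2\|f\|_2^2 .
\]
Thus $\tilde\E\,\omega(f)^2\le2\bar\lambda\Gamma_1^2\|f\|_2^2+2\bar\lambda^2\|f\|_1^2$. Together with \eqref{eq:tilt}, this proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
\emph{Lower bound.} Let $\Delta=\|\dk\|_2^2$, which we may assume positive, and let $G$ be the midpoint law. We have no a priori bound on the density of events under $G$. Instead, we show that a high density would itself force $D_{1/2}$ to be large. Define
\[
w(z)=\iint\dk(y,x)^2\big(\kappa(x,z)+\kappa(y,z)\big)\,dy\,dx,
\]
so that $\omega(w)=\iint\dk(y,x)^2(S_x+S_y)\,dy\,dx$. Apply Jensen's inequality to the left side of \eqref{eq:key}, with the probability measure $\Delta^{-1}\dk(y,x)^2\,dy\,dx\,dG$. With Lemma~\ref{lem:div}, this gives
\begin{equation}\label{eq:boot}
D_{1/2}\ge\E_GH\ge e^{-13\Lambda}\,\Delta\,\exp\Big(-\frac{2\gamma\,\E_G\,\omega(w)}{\Delta}\Big).
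\end{equation}
The integral of $\dk^2$ in either argument is at most $4AB$. By \eqref{eq:kappa}, it follows that $\sup w\le32A^2B$ and $\|w\|_1\le8A\Delta$. So \eqref{eq:exp} applies to $v=\vartheta w/(32A^2B)$. By Jensen's inequality and \eqref{eq:transfer},
\[
\E_G\,\omega(v)\le2\log\E_Ge^{\omega(v)/2}\le D_{1/2}+\bar\lambda\|v\|_1,
\]
and therefore
\[
\E_G\,\omega(w)\le\frac{32A^2B}{\vartheta}\,D_{1/2}+8A\bar\lambda\,\Delta .
\]
Put $u=D_{1/2}/\Delta$, $K_0=e^{\Lambda(13+32\bar\lambda)}$ and $\beta=128LA^2B^2/\vartheta$. Then \eqref{eq:boot} gives $K_0u\ge e^{-\beta u}\ge1-\beta u$. Hence $u\ge1/(K_0+\beta)=1/K$.

\emph{Upper bound.} Fix $x$ and let $\xi=\log(\lambda(x)/\lambda^*(x))$. The integrand in \eqref{eq:KL} is
\[
\lambda^*(e^\xi-1-\xi)\le\tfrac12\max(\lambda,\lambda^*)\,\xi^2 .
\]
Let $f=|\dk(\cdot,x)|$ and $v=\vartheta\kappa(x,\cdot)/B$, so that $0\le v\le\vartheta$ and $\|v\|_1\le4A\vartheta$. By (B1),
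\[
\xi^2\le2L^2\big(\delta\mu(x)^2+\omega(f)^2\big),\qquad\max(\lambda,\lambda^*)\le e^L+L(B+S_x)\le Ce^{\omega(v)} .
\]
By Lemma~\ref{lem:mom}, the integrand has expectation at most $C(\delta\mu(x)^2+\|f\|_2^2+\|f\|_1^2)$. Integrating over $x$ completes the proof of \eqref{eq:two}.

\emph{Tail bound.} By \eqref{eq:mgf} and Markov's inequality,
\[
\mathbb P\big(\ell[\theta^*]-\ell[\theta]\le D_{1/2}/2\big)\le e^{-MD_{1/2}/4}.
\]
Since $D_{1/2}\ge\Delta/K$, this implies \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
We may assume $\calN<\infty$. Let $\theta_i=(\mu_i,k_i)$, $i\le\calN$, be the centers of a cover, and let $\theta_{\hat\imath}$ be the first center within distance $\eta$ of $\hat\theta$. Summing \eqref{eq:mgf} over $i$ and applying Jensen's inequality,
\begin{equation}\label{eq:union}
\E\big(\ell[\theta_{\hat\imath}]-\ell[\theta^*]+D_{1/2}(\theta_{\hat\imath})\big)\le\frac{2\log\calN}{M}.
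\end{equation}
The arguments of $\sigma$ for $\hat\theta$ and $\theta_{\hat\imath}$ differ by at most $\eta(1+|\omega|)$. By (B1),
\[
\big|\ell[\hat\theta]-\ell[\theta_{\hat\imath}]\big|\le\frac{L\eta}{M}\sum_{j=1}^M(1+|\N_j|)(|\N_j|+|\calX|).
\]
Taking $v=0$ and $f=1$ in \eqref{eq:second} gives $\E|\N_j|^2\le C(1+|\calX|)^2$. So the right side has expectation at most $C/M$. For each fixed $\theta\in\Theta_0$ we have $\ell[\hat\theta]\ge\ell[\theta]-\varepsilon$. Hence \eqref{eq:union} yields
\[
\E D_{1/2}(\theta_{\hat\imath})\le D_1(\theta)+\varepsilon+\frac{C+2\log\calN}{M}.
\]
By \eqref{eq:two}, the left side is at least $K^{-1}\E\|k_{\hat\imath}-k^*\|_2^2$, and $D_1(\theta)\le C\|\theta-\theta^*\|_\diamond^2$. Finally, $\|\hat k-k_{\hat\imath}\|_2^2\le\eta^2|\calX|^2\le1/M$. The triangle inequality and the infimum over $\theta$ finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

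\begin{proof}
Suppose the features of two parameters of the form \eqref{eq:lowrank} differ by at most $\epsilon$ in the supremum norm. Then
\begin{equation}\label{eq:feat}
|\mu-\mu'|\le\epsilon,\qquad|k-k'|\le2R\epsilon\,h(t-t'),\qquad\|\theta-\theta'\|_\diamond^2\le CT\epsilon^2 .
\end{equation}

\emph{Upper bounds.} Let $\Theta_0=\Theta[\calF_N]$. We have $\log(1/\eta)\le C\log n$ and $\log N\le C\log n$. Cover each of the $2R+1$ features separately at radius $\eta/(2B)$. By \eqref{eq:SH} and \eqref{eq:feat}, $\log\calN\le CN\log^3n$, and the approximation error is at most $CTN^{-2s/\bar d}$. Theorem~\ref{thm:oracle} gives
\[
\frac1T\,\E\|\hat k-k^*\|_2^2\le C\Big(N^{-2s/\bar d}+\frac{N\log^3n}{n}\Big),
\]
and the choice of $N$ gives the bound for networks.

To remove the logarithm, put $\epsilon=n^{-s/(2s+\bar d)}$. The ball $\mathcal C^s$ has an $\epsilon$-net $\calF\subset\mathcal C^s$ in the supremum norm with $\log|\calF|\le C\epsilon^{-\bar d/s}$ \citep{KT1959}. For the finite class $\Theta[\calF]$ we have $\log\calN\le(2R+1)\log|\calF|$. By Theorem~\ref{thm:oracle} and \eqref{eq:feat}, its MLE has normalized risk at most $C(\epsilon^2+\epsilon^{-\bar d/s}/n)\le Cn^{-2s/(2s+\bar d)}$.

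\emph{Lower bound.} Let $Q=\lceil8n^{1/(2s+\bar d)}\rceil$, and divide $[1/2,1]^{\bar d}$ into $Q^{\bar d}$ equal cubes with lower corners $z_j$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^{\bar d}$. For $\xi\in\{0,1\}^{Q^{\bar d}}$, define
\[
\phi_\xi=c_*Q^{-s}\sum_j\xi_j\,\chi\big(2Q(\cdot-z_j)\big),\qquad k_\xi(x',x)=h(t-t')\,\phi_\xi(\bar x),\qquad\theta_\xi=(\mu_0,k_\xi).
\]
This is \eqref{eq:lowrank} with $\psi_1=1$, $\phi_1=\phi_\xi$, and the other features zero. The bumps have disjoint supports. So for a small $c_*\in(0,1]$ independent of $M$ and $T$, we have $\phi_\xi\in\mathcal C^s$ and $bc_*\|h\|_1\le\rho$. The last inequality gives (B4), and hence $\theta_\xi\in\Theta_s$.

By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsybakov2009}, there are vectors $\xi^0=0,\xi^1,\dots,\xi^P$, with $P\ge2^{Q^{\bar d}/8}\ge2$, whose pairwise Hamming distances are at least $Q^{\bar d}/8$. On the support of the bumps, $t\ge T/2\ge1/2$, so $\int_0^th^2\ge h_0$. For $i\ne j$ it follows that
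\[
\|k_{\xi^i}-k_{\xi^j}\|_2^2\ge Th_0\,\|\phi_{\xi^i}-\phi_{\xi^j}\|_2^2\ge2^{-\bar d-3}h_0\|\chi\|_2^2\,c_*^2\,TQ^{-2s}=:4\delta^2 .
\]
Apply the upper bound in \eqref{eq:two} with $\theta^*=\theta_{\xi^i}$ and $\theta=\theta_{\xi^0}$. By \eqref{eq:feat}, the Kullback--Leibler divergence between the corresponding laws of $M$ trajectories is at most $Cc_*^2nQ^{-2s}\le Cc_*^2Q^{\bar d}$, with $C$ independent of $c_*$. After decreasing $c_*$, this is at most $(\log P)/16$.

We now use Theorem 2.5 of \citet{Tsybakov2009} in the following form. Suppose $P+1\ge3$ hypotheses are pairwise $2\delta$-separated, and the divergence of each from the zeroth is at most $(\log P)/16$. Then every estimator has error at least $\delta$ with probability at least $1/4$ under one of them. The normalized minimax risk is therefore at least $\delta^2/(4T)\ge c\,n^{-2s/(2s+\bar d)}$.
\end{proof}

\end{document}
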